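# No ERC-based re-ranking rule learns all variation in stochastic OT, but a second guess suffices in the limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri and Storme (2020) prove that the Gradual Learning Algorithm succeeds on one test case of variation, and leave open whether any learner works in all cases. We answer this question for bounded evaluation noise. A modified re-ranking rule extends their bound on updates to a class containing their Ilokano case and all consistent categorical cases. Yet no learner works in general if its only feedback is the elementary ranking condition (ERC) comparing each datum with one guess of its own, whatever its memory. On data sampled independently from a stochastic OT grammar with at most $K$ candidates per form, the best long-run proportion of grammatical outputs it can guarantee is $4/K+O(1/K^2)$. With two guesses per datum, a non-gradual learner converges almost surely on every finite test case of this kind, and its grammar eventually generates exactly the grammatical forms. Matching the frequencies from such guesses takes exponentially many data in the worst case.

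**Keywords:** variation; stochastic Optimality Theory; error-driven learning; re-ranking rules; lower bounds.

## 1 Introduction

This article asks how much an error can teach a learner of stochastic Optimality Theory (OT; Prince and Smolensky 2004; Boersma 1997). The idea is to study the stream of errors before any re-ranking rule acts on it. If two languages produce the same stream but require opposite rankings, no rule can learn both.

The closest earlier work is Magri and Storme (2020; henceforth MS). They prove that the *Gradual Learning Algorithm* (GLA) makes boundedly many updates on the Ilokano test case of Boersma and Hayes (2001), apart from those caused by the two free variants. But the GLA fails on some categorical data (Pater 2008). Demotion-only and calibrated rules converge on categorical data (Tesar and Smolensky 1998; Magri 2012, 2016), but MS show that they fail on Ilokano. We go further in three steps. First, one rule enjoys both guarantees. Second, every rule driven by the winner/loser comparison fails on some other test case, and we find the asymptotically exact size of the failure. Third, one more bit of feedback, namely whether two of the learner's own guesses agree, makes every finite test case learnable in the limit from independently sampled data.

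Section 2 defines the learners. Sections 3, 4, and 5 take the three steps in turn, and section 6 discusses what remains open. The proofs are collected in the appendices.

## 2 Error-driven learning with one or more guesses

A *test case* has $n\ge2$ constraints $C_1,\dots,C_n$ and finitely many underlying forms $x$, with frequencies $\mu(x)>0$. Each $x$ has finitely many candidates, with distinct violation profiles, and a target distribution $p_x$ over them. A candidate $y$ is *grammatical* if $p_x(y)>0$.

A *ranking vector* $\theta\in\mathbb R^n$ generates a random ranking: we add independent, identically distributed noise to each $\theta_k$ and sort the resulting *stochastic ranking values*. The optimal candidate for $x$ then has a distribution $q^\theta_x$. As in MS's proofs, the noise is bounded. We assume that its density has bounded variation, is positive on $(-\Delta,\Delta)$, and vanishes elsewhere. A truncated gaussian is an example. A test case is *realizable* if some $\theta$ has $q^\theta_x=p_x$ for every $x$.

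The *elementary ranking condition* (ERC; Prince 2002) of $y$ against $z$ marks each constraint W if it prefers $y$ and L if it prefers $z$. The ERCs of a test case are those with $y$ grammatical. A *$g$-guess learner* maintains a current ranking vector and repeats the steps in (1).

(1)
- a. It selects $g$ rankings, using its past observations and any randomness it likes.
- b. Independently, a form $x$ is drawn from $\mu$ and a winner $y$ from $p_x$.
- c. Each selected ranking picks its optimal candidate for $x$. These are the *guesses*.
- d. The learner is told the ERC of $y$ against each guess (blank if they coincide) and which guesses coincide. It may then revise its current vector.

The stochastic error-driven ranking algorithms of MS are one-guess learners. So is any variant with other promotion and demotion amounts, initial values, or plasticity schedule. The definition also allows unlimited memory, and guesses unrelated to the current vector. Its one restriction is that the learner sees the tableau only through (1d). It thus excludes learners that inspect whole tableaux, such as Lin's (2005).

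The *accuracy* of $\theta$ is the probability that its output for a form drawn from $\mu$ is grammatical. If $a_t$ is the expected accuracy of the current vector at time $t$, the learner's *score* is

(2) $\quad\displaystyle\liminf_{T\to\infty}\frac1T\sum_{t=1}^Ta_t .$

A score of 1 is a weak requirement, since it ignores the relative frequencies of the variants.

## 3 Simple test cases

### 3.1 Description of the test cases

Call a test case *simple* if its constraints can be divided into ordered strata so that each ERC containing an L is of one of two kinds. A *categorical* ERC has a W in a stratum above all of its L's. A *tie* has exactly one W and one L, both in the same stratum.

Any data consistent with a single ranking are simple, with one constraint per stratum. This includes Pater's counterexample to the GLA. Ilokano (MS's table 4) is simple with four strata:

1. the six constraints that are never loser-preferring;
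2. Dep(ʔ);
3. Ident(syl), Linearity, and \*ʔ];
4. Max$_{\rm IO}$(ʔ).

Its only ties are the two ERCs comparing [taʔ.wen] with [taw.ʔen].

### 3.2 Why one rule handles them all

Consider the following response to an error.

(3) Demote by 1 the loser-preferrer with the largest stochastic ranking value. If there is exactly one winner-preferrer, promote it by 1. Otherwise promote nothing.

**Fact 1** *Run rule (3) from equal initial values on a simple test case, with guesses generated by the current vector. For any order of the data and any noise values in $(-\Delta,\Delta)$, the categorical ERCs together trigger at most $\frac23(\Delta+1)n^3$ updates, and the ranking values stay bounded.*

A tie moves ranking value around inside a stratum without changing its total. A categorical ERC drains a lower stratum, and appendix A shows that each stratum has a floor.

For Ilokano, the proof gives at most $168\Delta+168$ updates by the twenty categorical ERCs. MS's per-ERC bounds for the GLA add up to $308\Delta+207$ at unit plasticity. Like theirs, our bound counts updates and makes no claim about exact frequencies.

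## 4 The twin test cases

### 4.1 Description of the test cases

There are twelve constraints, in two blocks of six, and every form has candidates 1, 2, 3. Each constraint orders the candidates strictly by assigning them zero, one, and two violations. We use two pairs of opposite orders:

(4) $\quad O=\{1\succ3\succ2,\ \ 2\succ3\succ1\},\qquad O'=\{1\succ2\succ3,\ \ 3\succ2\succ1\}.$

One block is *high* and the other *low*. Table 1 lists the six orders that each block receives in two types of forms. Within a type, there is one form for each way of dealing the listed orders to the constraints of each block. These forms are equally frequent.

| type | frequency | high block | its favorites | low block | its favorites |
|---|---|---|---|---|---|
| I | 9/10 | $O,O,O'$ | $(\frac12,\frac13,\frac16)$ | $O,O,O$ | $(\frac12,\frac12,0)$ |
| II | 1/10 | $O,O,O$ | $(\frac12,\frac12,0)$ | $O',O',O'$ | $(\frac12,0,\frac12)$ |

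Table 1: The twin test cases. The favorites are the proportions of a block that put candidates 1, 2, 3 first.

The target assigns $2\Delta$ to the high block and 0 to the low block. The top constraint alone decides the winner, so the target frequencies are the favorites of the high block. The two *twins* differ in which block is high.

### 4.2 Why every re-ranking rule fails

A guess agrees with the datum with probability (5a) if the learner's top constraint is high, and (5b) if it is low.

(5) a. $\ \frac9{10}\left(\frac14+\frac19+\frac1{36}\right)+\frac1{10}\cdot\frac12=\frac25$

$\qquad$ b. $\ \frac9{10}\left(\frac14+\frac16\right)+\frac1{10}\cdot\frac14=\frac25$

The rate of errors therefore does not reveal which block is high. Their content does not either. Since the orders come in opposite pairs, an error shows three W's and three L's in each block. They are placed uniformly at random, except that the learner's top constraint has an L. Yet a low constraint on top produces the ungrammatical candidate 3 for half of the type II forms.

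**Fact 2** *For every one-guess learner and at every time, the expected accuracies on the two twins average to exactly $39/40$. Its score is thus at most $39/40$ on one of these two realizable test cases.*[1]

### 4.3 How large the failure is

Larger test cases make the failure almost total.

**Fact 3**

*(a) For every one-guess learner and every $n$ divisible by 12, some realizable test case with $n$ constraints holds its score to at most $(39/40)^{n/12}$.*

*(b) For every one-guess learner and every $K\ge20$, some realizable test case with at most $K$ candidates per form holds its score to at most $4/K+O(1/K^2)$. The number of constraints depends on $K$, and the implied constant is absolute.*

*(c) There is a one-guess learner that scores at least $4K/(K+1)^2$ on every realizable test case with at most $K$ candidates per form.*

The best guaranteed score is therefore $4/K+O(1/K^2)$. The learner in (c) only counts its errors. To first order, then, reading the W's and L's is of no use in the worst case.

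## 5 A second guess

### 5.1 Description of the learner

The two blocks of table 1 agree equally often with the data, but not equally often with themselves. A second guess detects the difference. Define the *misfit* of $\theta$ as

(6) $\quad F(\theta)=\sum_x\mu(x)\sum_y\big(q^\theta_x(y)-p_x(y)\big)^2 .$

If $z,z'$ are independent guesses generated by $\theta$, then

(7) $\quad X=\mathbf 1[z=z']-2\cdot\mathbf 1[z=y]$

has mean $F(\theta)-\sum_x\mu(x)\|p_x\|_2^2$. The second term does not depend on $\theta$.

This estimator of the quadratic score is known. Frongillo, Kimpara, and Waggoner (2022) use it, and show that no strictly proper loss can be built from a single sample of the model. Their result restricts losses and does not rule out learning with one guess, as facts 2 and 3 do. Sampling several outputs per datum is also a feature of Jarosz's (2015) learner.

Choose units so that $2\Delta=1$, and let $\Theta=[0,n-1]^n$. Two constraints are *swappable* if their ranking values differ by less than 1. Let $s(\theta)$ be the number of swappable pairs. The learner draws $v$ uniformly from $[0,1/n^2]^n$ once, and uses the penalty $\mathrm{pen}(\theta)=s(\theta)+v\cdot\theta$. Let $\Theta_j$ consist of the vectors in $\Theta$ whose entries are multiples of $4^{-j}$. Stage $j=1,2,\dots$ runs as follows.

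(8)
- a. Try each $\theta\in\Theta_j$ on $N_j=\lceil5\cdot16^j\ln(2^{j+1}|\Theta_j|)\rceil$ fresh data, obtaining an average $\bar X(\theta)$ of (7).
- b. Adopt as the current vector $\theta^{(j)}$ a minimizer of $\bar X(\theta)+2^{-j}\mathrm{pen}(\theta)$.

This learner stores four vectors and a few counters, and no data.

### 5.2 Why it succeeds

**Fact 4** *On every test case, the two-guess learner (8) has the following properties.*

*(a) Almost surely, its current vector converges to a vector of minimum misfit.*

*(b) If the test case is realizable, then almost surely the predicted frequencies converge to the target ones, and from some time on the current vector generates all and only the grammatical forms.*

*(c) For $0<\delta\le1$, its expected misfit is within $\delta$ of the minimum at all times after $(n/\delta)^{O(n)}$ data. The implied constant depends only on the noise.*

Convergent frequencies alone could leave a small rate of ungrammatical outputs at every stage. The penalty prevents this by making constraints exactly unswappable where possible. A slowly vanishing penalty is the usual device of consistent model selection (Schwarz 1978). Note that (b) concerns the current grammar: the trial guesses in (8a) need not be grammatical.

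### 5.3 Why it cannot be fast

Learner (8) searches exhaustively. An exponential cost is unavoidable for learners that see the tableau only through their guesses, even with much richer feedback.

**Fact 5** *Let $n$ be a sufficiently large multiple of 20, and let $g,T\le2^{n/400}$. Consider any $g$-guess learner which is also shown the complete violation profiles of the winner and of its guesses. There is a realizable test case with $n$ binary constraints on which, after $T$ data, the expected total variation distance between $q^\theta_x$ and $p_x$, for $x$ drawn from $\mu$, is at least $1-2^{-n/400}$.*

The candidate sets used here are exponentially large. Conversely, at most $n!$ candidates of a form can ever win. In the realizable case, the average total variation distance is thus at most $\frac12\sqrt{n!\,F(\theta)}$ by the Cauchy–Schwarz inequality. So learner (8) reaches any fixed distance with $2^{O(n^2\log n)}$ data.

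## 6 Conclusions

MS describe a tension between categorical data, which favor little promotion, and variation, which requires promotion to balance demotion. On simple test cases, rule (3) removes this tension by balancing the two only when the winner-preferrer is unique. In general no choice of rule removes it, because the stream of ERCs can be independent of the ranking to be learned. The agreement between two guesses supplies enough additional information.

Our counterexamples are artificial, and learner (8) is neither gradual nor efficient. Efficient guarantees for guess-based learners must rest on assumptions about the tableaux. Simplicity is one such assumption, but it excludes MS's Finnish test case. Finding a wider one remains open.

## Notes

[1] The twins adapt to gaussian noise. With a large gap between the blocks, the target's top constraint is low with some small probability $\varepsilon$. The low block still agrees with the data more often than the high block on type I, and less often on type II. A slight change in the frequencies of the types thus restores equality in (5). Candidate 3 of type II then has target frequency $\varepsilon/2$ instead of zero.

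## A Fact 1 for rule (3)

**A.1** Take the initial values to be zero and put $H=2\Delta+2$. Number the constraints stratum by stratum from the top. For a set $U$ of constraints, write $\theta(U)$ for the sum of their values. The next lemma combines Tesar and Smolensky's floor on ranking values with the subset sums that MS use for three constraints in their lemma 3.

**Lemma 1** *Let $S$ be a stratum whose last constraint is $C_e$, and put $b_i=-H(e-i)$. At all times, every $U\subseteq S$ satisfies*

(9) $\quad\theta(U)\ge b_1+\dots+b_{|U|}.$

*Proof.* The inequalities hold initially, since $b_i\le0$ for $i\le|S|$. Consider the first update that breaks one of them, in any stratum, say for $U\subseteq S$ with $|U|=u$. It demotes some $C_\ell\in U$ and promotes no member of $U$. Just before it,

$$\theta(U)<b_1+\dots+b_u+1 .$$

Subtracting (9) for $U\setminus\{C_\ell\}$ gives $\theta_\ell<b_u+1$. Since the learner erred, $C_\ell$ has a larger stochastic ranking value than every winner-preferrer $C_w$. Hence

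(10) $\quad\theta_w<\theta_\ell+2\Delta<b_u+H-1 .$

If the ERC is categorical, some $C_w$ lies in a stratum whose last index is at most $e-|S|$. Applying (9) to $\{C_w\}$ in that stratum gives $\theta_w\ge-H(e-|S|-1)\ge b_u+H$, contradicting (10).

If the ERC is a tie, its winner-preferrer $C_w$ is promoted and so lies in $S\setminus U$. Then (9) for $U\cup\{C_w\}$ gives $\theta_w>b_{u+1}-1=b_u+H-1$, again contradicting (10). □

**A.2** *Proof of fact 1.* Let $h_k\le k-1$ be the number of strata above $C_k$, and put $\Phi=\sum_kh_k\theta_k$. Initially $\Phi=0$, and ties leave it unchanged. A categorical ERC demotes a constraint with $h_\ell\ge1$. If it also promotes one, that constraint has $h_w<h_\ell$. Either way $\Phi$ drops by at least 1. Lemma 1 with $U=S$ for each stratum gives

$$\Phi\ge-H\sum_kh_k(k-1)\ge-Hn^3/3,$$

which bounds the number of these updates. For Ilokano, $\sum_kh_k(k-1)=6+2(7+8+9)+3\cdot10=84$.

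Finally, every value is at least $-(n-1)H$ by lemma 1, and their sum never increases. So every value is at most $(n-1)^2H$. □

## B Facts 2 and 3 for one-guess learners

**B.1** We first generalize the types of table 1. A *template* is a finite candidate set with two distributions $P,Q$ on its strict orders, with rational probabilities, such that

$$P(y\succ z)=Q(y\succ z)=:\alpha(y,z)\qquad\text{for all }y\ne z .$$

We set $\alpha(y,y)=\ast$, a special symbol. Let $p$ and $\bar p$ be the distributions of the first candidate under $P$ and $Q$. The *imbalance* of the template at a value $\lambda$ is

(11) $\quad I(\lambda)=\sum_{(y,z):\,\alpha(y,z)=\lambda}p(y)\big(\bar p(z)-p(z)\big).$

The imbalances of a template sum to zero over $\lambda$. A finite mixture of templates $\tau$ with probabilities $w_\tau>0$ is *balanced* if $\sum_\tau w_\tau I_\tau(\lambda)=0$ for every $\lambda$. Its *overlap* is $\gamma=\sum_\tau w_\tau\,\bar p_\tau(\{y:p_\tau(y)>0\})$.

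**Lemma 2** *For any balanced mixture and any $B\ge2$, there are $B$ realizable test cases, with the same constraints and with the candidate sets of the templates, such that for every ranking:*

*(a) the ERC of the winner against that ranking's guess has the same distribution in all $B$ cases;*

*(b) the ranking's accuracies in the $B$ cases average to $\gamma+(1-\gamma)/B$.*

*Consequently, the expected accuracies of any one-guess learner have this average at every time, and its score on one of the cases is at most this average.*

*Proof.* Let $M$ be a common denominator of the probabilities in all $P_\tau$ and $Q_\tau$. Represent each of these distributions as a list of $M$ orders. Take $B$ blocks of $M$ constraints.

In case $i$, an underlying form is drawn as follows. Choose $\tau$ with probability $w_\tau$. Deal the list of $P_\tau$ to block $i$, and a copy of the list of $Q_\tau$ to each other block, by independent uniform bijections. A constraint assigns a candidate one violation for each candidate preceding it in its order.

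The target assigns $2\Delta$ to block $i$ and 0 to the others. Its top constraint is uniform on block $i$. Given $\tau$, the winner $y$ thus has distribution $p_\tau$, independently of the bijections.

Fix a ranking, with top constraint $C_k$. Its guess $z$ is the first candidate in the order dealt to $C_k$. Given $\tau$, it is independent of $y$. Its distribution is $p_\tau$ if $C_k$ is in block $i$, and $\bar p_\tau$ otherwise. The accuracy is 1 in the first situation and $\gamma$ in the second, which proves (b). By balance, $\alpha_\tau(y,z)$ has the same distribution in both situations.

Now condition on $\tau$, on $y$, and on the list entry dealt to $C_k$. If $\alpha_\tau(y,z)=\ast$, the ERC is blank. Otherwise exactly $M\alpha_\tau(y,z)$ entries of each list prefer $y$. All the others prefer $z$, including the one dealt to $C_k$. The remaining entries are dealt uniformly. So the W's form independent uniform subsets of that size, one in each block, subject only to avoiding $C_k$. This conditional distribution depends only on $k$ and $\alpha_\tau(y,z)$, which proves (a).

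By (a) and induction on time, a one-guess learner's entire history has the same distribution in all $B$ cases. Applying (b) to the random ranking generated by its current vector gives the average of the expected accuracies. The claim about the score follows because a sum of lower limits is at most the lower limit of the sum. □

**B.2** *Proof of facts 2 and 3a.* The rows of table 1 are templates with $M=6$ and $\alpha(y,z)=1/2$ for all $y\ne z$. By (5), the mixture has zero imbalance at $\ast$, and hence also at $1/2$. Its overlap is $19/20$. Lemma 2 with $B=2$ gives fact 2.

For fact 3a, take $n/12$ disjoint copies of the twelve constraints, and choose one twin for each copy. An underlying form is a tuple of independent forms, one per copy. A candidate is a tuple of candidates, and each constraint evaluates its own component. The target gives $2\Delta$ to all the high blocks and 0 to the rest.

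Optimization then proceeds separately in each component, and the components of the target's output are independent. The ERC is a concatenation of independent ERCs, so its distribution is the same for all $2^{n/12}$ choices of twins. The accuracy of a ranking is the product of its accuracies on the components. It averages to $(39/40)^{n/12}$ over those choices. We conclude as in lemma 2. □

**B.3** Fact 3b uses two constructions of templates.

*Two groups.* Let $Y$ and $Z$ be disjoint nonempty sets with $|Z|=m\ge5$. Put $a=1/(2m)$ and $b=1/2-a$. Order each group uniformly and independently, and combine the two orders in one of two ways.

- $E_1$ puts $Y$ before $Z$ and then, with probability $1/2$, moves the first element of $Z$ to the very front.
- $E_2$ puts $Z$ before $Y$ with probability $a$, and $Y$ before $Z$ otherwise.

Under both, a given element of $Z$ precedes a given element of $Y$ with probability $a$, and pairs within a group are unbiased. The first candidate is in $Y$ with probability $1/2$ under $E_1$ and $1-a$ under $E_2$. In both cases it is uniform within its group.

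*Padding.* Start from a random order of $N\ge2$ old candidates whose first element is uniform. Add $c\ge2$ new candidates in an independent uniform order.

- $P$ inserts all the new candidates just after the first old one with probability $N/(c(N-1))\le1$, and at the end otherwise.
- $Q$ puts the first new candidate at the front and the other new ones at the end.

Under both, a given new candidate precedes a given old one with probability $1/c$. The other pairwise probabilities also agree, so this is a template. Here $p$ is uniform on the old candidates and $\bar p$ on the new ones, so the template contributes nothing to the overlap. Its imbalance is a unit mass at $1-1/c$, minus the distribution of $\alpha(y,z)$ for independent uniform old candidates $y,z$.

*Proof of fact 3b.* Let $m=\lfloor K/4\rfloor$. Each template in table 2 has at most $K$ candidates. In the first row, $\bar p-p$ has total $b$ on $Y$ and $-b$ on $Z$. This gives $I(a)=b/2$, $I(1-a)=-b/2$, and $I(\ast)=b/2-ab=b^2$. The other rows follow from the formula for padding.

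| template | $I(a)$ | $I(1-a)$ | $I(\ast)$ | weight |
|---|---|---|---|---|
| $(P,Q)=(E_1,E_2)$, with $Y$ a singleton | $b/2$ | $-b/2$ | $b^2$ | $1$ |
| uniform order of $2m$ candidates, padded with $c=2m$ | $0$ | $1$ | $-a$ | $b$ |
| $E_1$ with $Y$ of size $m$, padded with $c=2$ | $-1/4$ | $-1/4$ | $-a$ | $2b$ |
| uniform order of $K-2$ candidates, padded with $c=2$ | $0$ | $0$ | $-1/(K-2)$ | $(K-2)b(b-3a)$ |

Table 2: A balanced mixture, before the weights are normalized.

The weights are positive because $m\ge5$. Each of the three columns of imbalances has weighted sum zero. The only other value of $\alpha$ is $1/2$, so the weighted imbalance vanishes there too. Only the first template contributes to the overlap, and all of its candidates are grammatical. Since $a=O(1/K)$,

$$\gamma=\frac1{1+3b+(K-2)b(b-3a)}=\frac1{K/4+O(1)}=\frac4K+O(1/K^2).$$

Lemma 2 with $B=K^2$ completes the proof. □

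**B.4** *Proof of fact 3c.* The case $K=1$ is trivial, so let $K\ge2$. The learner cycles through all $n!$ rankings. Its current vector encodes, with gaps of $2\Delta$, the ranking with the best observed rate of agreement with the data. By the strong law of large numbers, it almost surely ends up holding only rankings that maximize the true probability of agreement.

Take such a ranking, with outputs $z_x$ and accuracy $A$. A ranking drawn from the target grammar agrees with an independent datum with probability $\sum_x\mu(x)\|p_x\|_2^2$. The maximizer does at least as well, so

(12) $\quad\sum_x\mu(x)\big(p_x(z_x)-\|p_x\|_2^2\big)\ge0 .$

Put $u=1-p_x(z_x)$. The other candidates number at most $K-1$ and share the mass $u$. Hence

$$p_x(z_x)-\|p_x\|_2^2\le(1-u)-(1-u)^2-\frac{u^2}{K-1}=u-\frac{K}{K-1}u^2 .$$

The right side never exceeds $(K-1)/(4K)$. It equals $-1/(K-1)$ when $z_x$ is ungrammatical. So (12) gives $A(K-1)/(4K)\ge(1-A)/(K-1)$, that is, $A\ge4K/(K+1)^2$. Fatou's lemma transfers this bound to the score. □

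## C Fact 4 for the two-guess learner

Here and in appendix D we use Hoeffding's (1963) inequality. An average of $N$ independent variables with values in an interval of length $l$ exceeds its mean by $t$ or more with probability at most $\exp(-2Nt^2/l^2)$. The same bound holds for sampling without replacement.

**C.1** Recall that $2\Delta=1$.

**Lemma 3**

*(a) Every vector generates the same distribution of rankings as some vector in $\Theta$.*

*(b) $|F(\theta)-F(\theta')|\le cn\|\theta-\theta'\|_\infty$, where $c$ depends only on the noise.*

*(c) A ranking has positive probability under $\theta$ if and only if it puts $C_h$ above $C_k$ whenever $\theta_h-\theta_k\ge1$.*

*Proof.* (a) Sort the values, shrink to 1 each consecutive gap larger than 1, and translate the minimum to 0. The noise never swaps constraints across such a gap, before or after shrinking.

(b) Let $V$ be the total variation of the noise density. A shift by $t$ changes this density by at most $V|t|$ in $L^1$. Hence $\|q_x^\theta-q_x^{\theta'}\|_1\le Vn\|\theta-\theta'\|_\infty$, and we can take $c=2V$.

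(c) Necessity is clear. For sufficiency, renumber the constraints so that the ranking is $C_1\gg\dots\gg C_n$. Then $\theta_h>\theta_k-1$ for $h\le k$. For small $\zeta>0$, the numbers $t_k=\min_{h\le k}\theta_h+\frac12-k\zeta$ decrease strictly and satisfy $|t_k-\theta_k|<\frac12$. A neighborhood of $(t_1,\dots,t_n)$ thus yields the ranking and has positive probability. □

**C.2** By lemma 3, $F$ attains its global minimum $F^*$ in $\Theta$, on a compact set $\mathcal M$. The functions $s$ and pen are lower semicontinuous, because being swappable is an open condition.

**Lemma 4** *For almost every $v$, the penalty has a unique minimizer $\theta^\circ$ on $\mathcal M$.*

*Proof.* On $\Theta$ we have $0\le v\cdot\theta<1$, while $s$ is an integer. So the minimizers of pen are those of $v\cdot\theta$ on the compact set $\mathcal M_0\subseteq\mathcal M$ where $s$ is smallest. The function $v\mapsto\min_{\theta\in\mathcal M_0}v\cdot\theta$ is finite and concave, hence differentiable almost everywhere. Every minimizer is a supergradient of this function at $v$. The minimizer is therefore unique wherever the function is differentiable. □

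**C.3** *Proof of fact 4.* Fix $v$ as in lemma 4. Call stage $j$ *good* if every $\bar X(\theta)$ is within $4^{-j}$ of its mean. Since $X\in[-2,1]$, the stage fails to be good with probability at most

$$2|\Theta_j|\exp(-2N_j16^{-j}/9)\le2^{-j}.$$

By the Borel–Cantelli lemma, almost surely all but finitely many stages are good.

Round the entries of $\theta^\circ$ down to multiples of $4^{-j}$. Since 1 is such a multiple, differences of at least 1 remain at least 1. Since $v\ge0$, the term $v\cdot\theta$ does not increase either. Rounding thus does not increase the penalty. Comparing $\theta^{(j)}$ with the rounded vector at a good stage gives

(13) $\quad F(\theta^{(j)})-F^*+2^{-j}\big(\mathrm{pen}(\theta^{(j)})-\mathrm{pen}(\theta^\circ)\big)\le(2+cn)4^{-j}.$

As $0\le\mathrm{pen}\le n^2$, this implies $F(\theta^{(j)})\to F^*$. As $F\ge F^*$, it also implies $\limsup\mathrm{pen}(\theta^{(j)})\le\mathrm{pen}(\theta^\circ)$. Every limit point of the sequence therefore lies in $\mathcal M$ and, by lower semicontinuity, has penalty at most $\mathrm{pen}(\theta^\circ)$. By lemma 4 it equals $\theta^\circ$. Since $\Theta$ is compact, $\theta^{(j)}\to\theta^\circ$, which proves (a).

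It follows that $v\cdot\theta^{(j)}\to v\cdot\theta^\circ$, so the integers $s(\theta^{(j)})$ are eventually at most $s(\theta^\circ)$. Every pair swappable in $\theta^\circ$ is eventually swappable in $\theta^{(j)}$. The two vectors therefore eventually have the same swappable pairs. By convergence, they also order the other pairs alike. By lemma 3c, they generate the same set of rankings, and hence the same set of outputs. In the realizable case $F^*=0$, so $q^{\theta^{(j)}}_x\to q^{\theta^\circ}_x=p_x$ for all $x$. This proves (b).

Finally, $F\le2$, so (13) gives

$$\mathbb E\,F(\theta^{(j)})-F^*\le(2+cn)4^{-j}+(n^2+2)2^{-j}.$$

This is at most $\delta$ for all $j\ge j_0$, where $2^{j_0}=O(n^2/\delta)$. Since $|\Theta_j|\le(n4^j)^n$, the first $j_0$ stages use $(n/\delta)^{O(n)}$ data. This proves (c). □

## D Fact 5 for any number of guesses

**D.1** We hide a set that the learner's guesses are unlikely to probe, a strategy familiar from oracle lower bounds (Svitkina and Fleischer 2011).

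Let $n=20d$. Candidates are binary strings of length $10d$. For each position and each bit value, one constraint penalizes that value in that position. A violation profile thus amounts to the string itself. Of the two constraints for a position, only the higher one matters. A ranking therefore amounts to an order of the positions and a preferred value for each.

Fix a set $A$ of $d$ positions. For $u\in\{0,1\}^A$, the *fiber* of $u$ is the set of strings that agree with $u$ on $A$. Put $\rho=2^{-d/4}$ and $\beta=d\,2^{-8d}$. An underlying form and its candidate set are generated by the following independent choices.

(14)
- a. Each fiber contributes one uniformly chosen string, its *regular* candidate.
- b. Each fiber is declared *crowded* with probability $\rho$.
- c. Each string of a crowded fiber is included as a *decoy* with probability $\beta/\rho$.

The target assigns $2\Delta$ to the constraints for the positions in $A$, and 0 to the others. Its winner lies in a uniformly random fiber, chosen independently of (14). Let $y^\circ$ be the regular candidate of that fiber. Then $y^\circ$ is a uniform string, independent of the decoys. The winner is $y^\circ$ unless the fiber is crowded, which happens with probability $\rho$.

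**D.2** The *region* of a ranking consists of the $2^{8d}$ strings that have its preferred values on its first $2d$ positions. If the region contains a candidate, it contains the guess. A ranking is *lucky* if more than $d/2$ of these $2d$ positions lie in $A$.

For any $g$ rankings, define a *reference experiment* that does not involve $A$. The winner is a uniform string. Independently, each string in the union $R$ of the $g$ regions is selected with probability $\beta$. Each ranking guesses its best selected string, or a fixed string if none is selected.

**Lemma 5** *For $g$ rankings of which none is lucky, the real and reference experiments can be coupled so that they yield the same winner and the same guesses, and all guesses are decoys, except with probability*

$$\kappa=\rho+g2^{-d}+ge^{-d}+4g^2d^22^{-d/4}.$$

*Proof.* The winner differs from $y^\circ$ with probability at most $\rho$. Fibers have size $2^{9d}$, so the expected number of regular candidates in $R$ is $|R|2^{-9d}\le g2^{-d}$. In the reference experiment, some region contains no selected string with probability at most $ge^{-d}$. It remains to couple the decoys in $R$ with the selected strings, independently of $y^\circ$. Both sets are independent across fibers.

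Let $m_u$ be $\beta$ times the number of strings of $R$ in the fiber of $u$. A fiber and the region of a ranking that is not lucky together fix at least $5d/2$ positions. Hence $m_u\le gd\,2^{-d/2}$. Also, $\sum_um_u\le gd$.

Restrict both random sets to the part of $R$ in this fiber. For either set $S$, each string $w$ belongs to $S$ with probability $\beta$, and $\mathbb E[|S|(|S|-1)]\le m_u^2/\rho$. Now

$$\Pr(S=\{w\})=\beta-\Pr(w\in S,\ |S|\ge2).$$

So the two probabilities of the singletons differ by at most $2m_u^2/\rho$ in total. The same bound holds for the sets with at least two elements. The total variation distance is at most the sum of the differences over nonempty sets, and thus at most $4m_u^2/\rho$. Summing over $u$ gives the last term of $\kappa$. □

**D.3** *Proof of fact 5.* Run the learner for $T$ steps against the reference experiment, and then draw one more ranking from its current vector. Choose $A$ uniformly and independently of this run. The first $2d$ positions of a ranking contain on average a fraction $1/5$ of $A$. By Hoeffding's inequality, each of the $gT+1$ rankings is lucky with probability at most $e^{-2d(3/10)^2}\le e^{-d/6}$.

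For each $A$, couple this run with the real one step by step, using lemma 5 until a lucky ranking appears or the coupling fails. On average over $A$, the two runs coincide and contain no lucky ranking, except with probability $T\kappa+(gT+1)e^{-d/6}$.

By lemma 5 again, a final ranking that is not lucky outputs a decoy on a fresh form, except with probability $\kappa$. Decoys lie in crowded fibers, to which the target gives expected mass $\rho$. For some $A$, the expected total variation distance is therefore at least

$$1-\rho-(T+1)\kappa-(gT+1)e^{-d/6}.$$

For $g,T\le2^{d/20}=2^{n/400}$, the subtracted terms are $O(d^22^{-d/10})$ in total. This is below $2^{-n/400}$ for large $d$. □
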